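# Exact sequential reduction of a multidimensional diffusion to Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a diffusion in dimension $d\ge2$ with unit diffusion matrix and an unknown periodic drift from a Hölder ball of smoothness $\beta$. We ask whether a randomized sequential plan can turn its path into an observation that has, for every drift in the ball, exactly the law of the Gaussian white noise model with noise variance $1/H$. This is possible if and only if $\beta>d/2$. We also find the least duration of such a plan, in probability, as $H\to\infty$. For $\beta>d-1$ it equals the Kullback–Leibler information bound to first order, including the constant. For $d/2<\beta\le d-1$ it is $H^{(\beta-1)/(2\beta-d)+o(1)}$, so below $d-1$ the information bound fails by a power of $H$. The lower bounds hold at every interior drift, and there the mean duration of any exact plan is infinite. Gaussian results on shrinkage and model selection apply to the output of an exact plan with no remainder terms.

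## 1. Introduction

Consider the stochastic differential equation
$$
dy_t=S(y_t)\,dt+dw_t,\qquad t\ge0, \tag{1}
$$
in which $w$ is a standard Wiener process in $\mathbb R^d$, the point $y_0$ is fixed, and the vector field $S$ is unknown. As in [15], we take $S$ to be $1$-periodic in each variable. The observer may decide when to stop.

Sequential methods for (1) go back to Novikov [16]. For a drift with one unknown linear parameter, he obtained an exactly normal estimate by stopping when the observed information reaches a given level. For finitely many parameters, plans with guaranteed mean square accuracy were constructed in [12, 8].

For a nonparametric scalar drift, Galtchouk and Pergamenshchikov [9] stop a kernel estimate separately in each cell of a grid. This gives a regression with independent Gaussian noises. Pchelintsev, Perelevskiy and Makarova [17] apply shrinkage to that regression in order to improve weighted least squares estimates. However, the regression contains a random bias that depends on the noise, and it is valid only on the event that all cells have been filled. Non-asymptotic Gaussian theorems, such as Stein's, therefore do not apply to it directly. This raises the question of whether the passage to a Gaussian model can be made exact.

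For $d=1$ the cells can be replaced by points, using the local time device of [5, 2]. For $d\ge2$ there is no local time, and the path occupies a set of measure zero. The closest result in this case is due to Dalalyan and Reiß [3]. They prove asymptotic equivalence with white noise, for gradient drifts in shrinking neighbourhoods of a fixed drift, when $\beta>(d-1+\sqrt{2(d-1)^2-1})/2$. Exact sequential simulation has been studied for coins [11, 14], and it is used in [13] to rank experiments.

Our aim is to determine when the whole infinite-dimensional white noise model can be obtained exactly from (1), and how long this takes. For noise variance $1/H$ and $d\ge2$ the answer is as follows.

| Smoothness | Least duration, in probability |
|---|---|
| $\beta\le d/2$ | no exact plan exists |
| $d/2<\beta\le d-1$ | $H^{(\beta-1)/(2\beta-d)+o(1)}$ |
| $\beta>d-1$ | $(1+o(1))\,\rho(S)H$ |

Here $\rho(S)H$ is the information bound defined in Section 2. We treat only the passage from the diffusion to white noise, and we make no claim about computational efficiency.

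Several tools are borrowed. Cellwise stopping comes from [9, 17]. Adding noise to make a quadratic variation deterministic is used in [3]. Our bias recursion is a block form of the decorrelation method of [6]. Lemma 2 adapts the argument of Keane and O'Brien [11].

Section 2 states the theorems and Section 3 applies them to improved estimation. Sections 4–6 construct the plans. Section 7 proves the lower bounds.

## 2. Passage to the white noise model

We identify periodic functions with functions on $\mathbb T=\mathbb R^d/\mathbb Z^d$. For $\beta,L>0$ put
$$
\Sigma=\{S:\mathbb T\to\mathbb R^d:\ \|S\|_{C^\beta}\le L\},
$$
where $C^\beta=C^{k,\beta-k}$ and $k$ is the largest integer strictly below $\beta$. In particular, $\beta=1$ gives a Lipschitz class. The set $\Sigma$ is convex, symmetric and compact in the uniform norm. Continuity in $S$ always refers to that norm. We call $S$ *interior* if $\|S\|_{C^\beta}<L$. We write $\mathbf P_S$ for the law of (1) and $q_S$ for its invariant density on $\mathbb T$.

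Fix a known measurable weight $g$, bounded away from zero and infinity. Let $\mathcal H=L^2(\mathbb T,g\,dx;\mathbb R^d)$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and an orthonormal basis $(\phi_j)$. The white noise model of level $H$ is
$$
Z_j=(S,\phi_j)+H^{-1/2}\xi_j,\qquad j\ge1, \tag{2}
$$
with independent standard normal $\xi_j$. Equivalently, $Z(f)=(S,f)+H^{-1/2}\xi(f)$ for $f\in\mathcal H$, where $\xi$ is an isonormal process.

A *plan* is a stopping time $\tau$, finite almost surely for every $S\in\Sigma$, together with a statistic of the path up to $\tau$. Both may use auxiliary random variables independent of the path, and both may depend on $\beta,L,g,H$. The plan is *exact of level $H$* if its statistic has the law (2) under every $\mathbf P_S$, $S\in\Sigma$.

**Theorem 1.** *Let $d\ge2$ and $H>0$. An exact plan of level $H$ exists if and only if $\beta>d/2$. Every exact plan satisfies $\mathbf E_S\sqrt\tau=\infty$ at every interior $S$.*

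Durations must therefore be compared in probability. The Kullback–Leibler divergence between the drifts $S$ and $S+f$ is $\frac H2\int|f|^2g$ in (2). In (1) it accumulates at the rate $\frac12\int|f|^2q_S$. This suggests the duration $\rho(S)H$, where
$$
\rho(S)=\operatorname*{ess\,sup}_{x}\ g(x)/q_S(x).
$$

**Theorem 2.** *Let $d\ge2$ and $\beta>d-1$.*

(i) *There are exact plans of level $H$, with durations $\tau_H$, such that for every $\varepsilon>0$*
$$
\lim_{H\to\infty}\ \sup_{S\in\Sigma}\mathbf P_S\big(\tau_H>(1+\varepsilon)\rho(S)H\big)=0 .
$$

(ii) *For any exact plans, any interior $S$ and any $\varepsilon>0$, we have $\mathbf P_S(\tau_H\le(1-\varepsilon)\rho(S)H)\to0$.*

**Theorem 3.** *Let $d\ge3$, $d/2<\beta\le d-1$ and $\alpha=(\beta-1)/(2\beta-d)$.*

(i) *For every $\varepsilon>0$ there are exact plans of level $H$ such that*
$$
\lim_{H\to\infty}\ \sup_{S\in\Sigma}\mathbf P_S(\tau_H>H^{\alpha+\varepsilon})=0 .
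$$

(ii) *For any exact plans, any interior $S$ and any $T_H=o(H^\alpha)$, we have $\mathbf P_S(\tau_H\le T_H)\to0$.*

Note that $\alpha>1$ when $\beta<d-1$. Theorem 3 determines the exponent only. In particular, we do not decide whether the constant $\rho(S)$ can be attained when $\beta=d-1$ and $d\ge3$.

## 3. Improved estimates

Any decision rule for (2), applied to the output of an exact plan, keeps its risk function under any loss. This covers sharp oracle inequalities and exact confidence sets. It also gives the kind of uniform improvement sought in [17].

Let $\lambda$ be a finitely supported sequence of weights with $\lambda(j)=1$ for $j\le n$, where $n\ge3$. Put $\widehat S_\lambda=\sum_j\lambda(j)Z_j\phi_j$. Define $S^*_\lambda$ by multiplying the first $n$ terms of this sum by $1-(n-2)/(H\sum_{j\le n}Z_j^2)$.

**Corollary.** *Let $d\ge2$ and $\beta>d/2$, and let $Z$ be the output of an exact plan of level $H$. Then for all $S\in\Sigma$,*
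$$
\mathbf E_S\|S^*_\lambda-S\|^2-\mathbf E_S\|\widehat S_\lambda-S\|^2\le-\frac{(n-2)^2}{H(n+H\|S\|^2)} .
$$

*Proof.* By the James–Stein identity [10], the difference equals $-(n-2)^2H^{-2}\,\mathbf E_S(\sum_{j\le n}Z_j^2)^{-1}$. Apply Jensen's inequality. ∎

## 4. Sequential kernel estimates

In Sections 4–6, constants $c,C>0$ do not depend on $S$, $H$ or the starting point. Procedures are run one after another, each with fresh auxiliary variables. By the strong Markov property, a statement proved for every starting point holds conditionally on the past.

For uniformly bounded drifts, Aronson's Gaussian bounds [1] and Doeblin's theorem give the following estimates for the transition density on $\mathbb T$:
$$
p_t\le C(1+t^{-d/2}),\qquad c\le q_S\le C,\qquad |p_t(x,x')-q_S(x')|\le Ce^{-ct}\quad(t\ge1). \tag{3}
$$

Divide $\mathbb T$ into cubes $\Delta$ of side $h$, where $1/h\ge2$ is an integer, and write $g(\Delta)=\int_\Delta g$. For $u>0$ set
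$$
\tau_\Delta=\inf\Big\{t:\int_0^t\mathbf 1_\Delta(y_s)\,ds\ge u\,g(\Delta)\Big\},\qquad \sigma=\max_\Delta\tau_\Delta .
$$
We call the observation up to $\sigma$ a *block of level $u$ and mesh $h$*.

**Lemma 1.** *The time $\sigma$ is finite almost surely, and for $0<\varepsilon\le1$,*
$$
\mathbf P_S\big(\sigma>(1+\varepsilon)\rho(S)u+C_\varepsilon h^{2-d}\ln^2(1/h)\big)\le h .
$$

*Proof.* Fix $\Delta$ and let $\pi=\int_\Delta q_S\asymp h^d$. Let $O_i$ be the time spent in $\Delta$ during $[(i-1)b+1,ib]$. Write $\mathbf E'$ for expectation given the path up to $(i-1)b$. By (3), for a large enough $b=b(\varepsilon)$,
$$
(1-\varepsilon/4)b\pi\le \mathbf E'O_i\le Cb\pi .
$$
The Markov property gives
$$
\mathbf E'O_i^2\le2\,\mathbf E'O_i\int_0^b\min\{1,Ch^d(1+t^{-d/2})\}\,dt\le C_\varepsilon\pi h^2\ln(1/h).
$$
Take $\lambda=c_\varepsilon/(h^2\ln(1/h))$ with $c_\varepsilon$ small. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbf E'e^{-\lambda O_i}\le e^{-\lambda b\pi/(1+\varepsilon)}$. As $g(\Delta)\le\rho(S)\pi$, it follows that
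$$
\mathbf P_S(\tau_\Delta>nb)\le\exp\{-\lambda\pi\,(nb/(1+\varepsilon)-\rho(S)u)\}.
$$
Now use $\lambda\pi\ge c_\varepsilon' h^{d-2}/\ln(1/h)$ and sum over the $h^{-d}$ cubes. ∎

For $K\ge1$ let $V_K$ be the space of trigonometric vector fields with frequencies in $[-K,K]^d$. Fix a real Schwartz function $\Phi$ whose Fourier transform is supported in $[-1,1]^d$ and equals one on $[-1/2,1/2]^d$. Put $\Phi_K=K^d\Phi(K\cdot)$ and $S_K=S*\Phi_K\in V_K$. Taylor's formula and differentiation of the kernel give, for $S\in\Sigma$,
$$
\|S-S_K\|_\infty\le CK^{-\beta},\qquad\|\nabla^kS_K\|_\infty\le C_kK^k\quad(k\ge0). \tag{4}
$$

**Proposition 1.** *Let $H>0$, $K\ge1$ and $0<\eta\le1/8$, and let $J\ge1$ be an integer with $\eta^J\le K^{-\beta}$. Run $J$ blocks with a suitable mesh $h\asymp\eta/K$ and levels*
$$
u_1=H/(1-4\eta),\qquad u_2=\dots=u_J=\eta H .
$$
*From the data one can compute a vector $X\in V_K$, a continuous linear map $U:C(\mathbb T;\mathbb R^d)\to V_K$, and an operator $0\le A\le(1-\eta)H^{-1}I$ such that, under $\mathbf P_S$,*
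$$
X=S_K-US+N,\qquad\max_{S'\in\Sigma}\|US'\|\le CK^{-\beta}. \tag{5}
$$
*Here $N$ is the terminal value of a continuous $V_K$-valued martingale that starts at zero and has total quadratic variation $A$.*

*Proof.* For a block of level $u$ put $\chi_t=\sum_\Delta\mathbf 1_\Delta(y_t)\mathbf 1_{\{t\le\tau_\Delta\}}$ and $\mu=u^{-1}\int\chi_t\,\delta_{y_t}dt$. Then $\mu(\Delta)=g(\Delta)$ for every cube. Define $Y\in V_K$ and a map $B$ into $V_K$ by
$$
(Y,v)=\frac1u\int\chi_t\,v(y_t)\cdot dy_t,\qquad (Bf,v)=\int f\cdot v\,d\mu,\qquad v\in V_K .
$$
Let $G$ be the restriction of $B$ to $V_K$. It is symmetric, and $Y-BS$ is a stochastic integral with quadratic variation $G/u$.

For $v\in V_K$ the polynomial $P=|v|^2$ satisfies $P=P*\Phi_{4K}$. Suppose $Kh\le1$ and let $\Psi_K(x)=K^d(1+K|x|)^{-d-1}$. Then the oscillation of $P$ on $\Delta$ is at most $CKh\,(P*\Psi_K)(x)$ for every $x\in\Delta$. Hence
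$$
|(Gv,v)-\|v\|^2|\le\sum_\Delta g(\Delta)\operatorname{osc}_\Delta P\le CKh\|v\|^2 .
$$
Choose $h\asymp\eta/K$ so that $\|G-I\|\le\eta$. The Cauchy–Schwarz inequality then gives $\|Bf\|\le C\|f\|_\infty$.

Let $Y_j,B_j,G_j$ belong to block $j$, and set
$$
W_0=I,\qquad W_j=W_{j-1}(I-G_j),\qquad X=\sum_{j=1}^JW_{j-1}Y_j .
$$
The weight $W_{j-1}$ is known before block $j$ begins, and $\|W_j\|\le\eta^j$. Since $\sum_jW_{j-1}G_j=I-W_J$, we obtain (5) with
$$
US=W_JS_K-\sum_jW_{j-1}B_j(S-S_K).
$$
Finally,
$$
A=\sum_j\frac{W_{j-1}G_jW_{j-1}^*}{u_j}\le\frac{(1+\eta)(1-4\eta+2\eta)}H\,I\le\frac{1-\eta}H\,I .\qquad∎
$$

We extend $A$ by zero on $V_K^\perp$. Because $A$ is bounded, the exponential martingale identity gives
$$
\mathbf E_S\exp\{i(N,f)+(Af,f)/2\}=1,\qquad f\in\mathcal H. \tag{6}
$$
Consequently, adding to $N$ a conditionally centred Gaussian term of covariance $H^{-1}I-A$ produces exactly white noise of variance $1/H$.

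## 5. Exact completion of a plan

**Lemma 2.** *For every continuous $f:\Sigma\to(0,1)$ there is a plan whose output is a Bernoulli variable with mean $f(S)$.*

*Proof.* Take a block of mesh $1/m$ and level $u=m^{d+1}$. The kernel estimate $(ug(\Delta))^{-1}\int_0^{\tau_\Delta}\mathbf 1_\Delta(y_t)dy_t$ is an average of values of $S$ on $\Delta$, plus a centred normal vector with variance $O(1/m)$. Let $S^{(m)}$ be a point of a finite $1/m$-net of $\Sigma$ that is nearest to the resulting step function. Then $\|S^{(m)}-S\|_\infty\to0$ in probability, uniformly in $S$.

Put $f_1=f$. Given a continuous $f_k:\Sigma\to(0,1)$, set
$$
v_k(S)=\mathbf P_S\big(f_k(S^{(m_k)})\ge1/2\big),\qquad f_{k+1}=(4f_k-v_k)/3 .
$$
By Girsanov's theorem and Scheffé's lemma, the law of the data of any plan is continuous in $S$ in total variation. Thus $v_k$ is continuous.

The inequalities $0<f_{k+1}<1$ mean $v_k<4f_k$ and $1-v_k<4(1-f_k)$. The first is automatic where $f_k>1/4$. On $\{f_k\le1/4\}$ it holds for large $m_k$, because $v_k\to0$ uniformly there and $\min f_k>0$. The second is symmetric. Take the least $m_k$ for which both hold.

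Then $f=\sum_{k\ge1}\frac14(\frac34)^{k-1}v_k$. Draw $k$ with these probabilities, observe the corresponding block, and output the indicator in the definition of $v_k$. ∎

The choice of $m_k$ involves only minima of continuous functions on $\Sigma$. The plan is therefore jointly measurable in the starting point and in any parameter on which $f$ depends measurably.

**Lemma 3.** *Let $r_S(z)$ be probability densities, continuous in $S$, with $\int\max_Sr_S<\infty$. Suppose that a plan either declares failure or outputs a point $z$, and that its output has a sub-probability density $r^0_S(z)<r_S(z)$ which is continuous in $S$. Then the plan can be continued after a failure so that its output has density $r_S$.*

*Proof.* Let $\bar r=\max_Sr_S$. After a failure, draw $z$ with density proportional to $\bar r$. Using Lemma 2, accept it with probability $(r_S(z)-r^0_S(z))/(2\bar r(z))$. Repeat until a point is accepted. The accepted point has density proportional to $r_S-r_S^0$, and the probability of failure is $\int(r_S-r^0_S)$. ∎

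**Lemma 4.** *Let $F:\Sigma\to\mathcal H$ be continuous and odd. Suppose that $\xi(F(S))$ has a version continuous in $S$, and put $\omega=\mathbf E\max_S\xi(F(S))$. Then some plan outputs a process with the law of $(F(S),\cdot)+\xi(\cdot)$, and with probability at least $1-3\omega$ it takes no observations.*

*Proof.* The case $\omega=0$ is trivial. With respect to the law of $\xi$, the required density is $r_S=\exp\{\xi(F(S))-\|F(S)\|^2/2\}$. Its maximum is integrable by Fernique's theorem. Since $F$ is odd, $\omega\ge\sqrt{2/\pi}\,\|F(S)\|$. Jensen's inequality therefore gives $\int\min_Sr_S\ge e^{-\omega-\omega^2}$.

Apply Lemma 3 with $r^0=(1-\min\{\omega,1/2\})\min_Sr_S$. This sub-density does not depend on $S$, so it can be sampled without observations. ∎

If $F$ takes values in a space of dimension $D$, then $\omega\le\sqrt D\max_S\|F(S)\|$. Apply this bound to each term of
$$
S-S_K=\sum_{k\ge0}\big(S_{2^{k+1}K}-S_{2^kK}\big).
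$$
For $\beta>d/2$, (4) shows that the corresponding series for $\xi(S-S_K)$ converges uniformly on $\Sigma$ almost surely. Its sum is continuous in $S$, and
$$
\mathbf E\max_S\xi(S-S_K)\le CK^{d/2-\beta}. \tag{7}
$$
Lemma 4 with $F(S)=\sqrt H\,S$ now proves the **existence assertion of Theorem 1**.

**Proposition 2.** *Let $\beta>d/2$. Let $\mathcal H_0$ be either a subspace of $\mathcal H$ of finite dimension $D$, or $\mathcal H$ itself, in which case put $D=K^d$. The blocks of Proposition 1 can be continued to a plan that outputs $(Z(f))_{f\in\mathcal H_0}$ with exactly the law (2). The probability that further observations are needed is at most $C(HD/\eta)^{1/2}K^{-\beta}$.*

*Proof.* Let $\Pi$ be the orthogonal projection on $\mathcal H_0$. Conditionally on the blocks, apply Lemma 4 to
$$
F(S)=\sqrt{H/\eta}\ \Pi(S-S_K+US),
$$
and call the output $Z'$. The bound on the probability follows from (5) and (7). With an independent isonormal process $\xi'$, put
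$$
Z(f)=(X,f)+\sqrt{\eta/H}\,Z'(f)+\xi'\big(((1-\eta)H^{-1}I-A)^{1/2}f\big),\qquad f\in\mathcal H_0 .
$$
Given the blocks, $Z(f)-(S,f)$ is normal with mean $(N,f)$ and variance $\|f\|^2/H-(Af,f)$. By (6), its unconditional law is $\mathcal N(0,\|f\|^2/H)$. Linearity in $f$ gives the joint law. ∎

**Proof of Theorem 2(i).** Since $d-2<2\beta-d$, there are $\kappa,\gamma>0$ with
$$
1+\gamma<\kappa(2\beta-d),\qquad(d-2)(\kappa+\gamma)<1 .
$$
Apply Proposition 2 with $\mathcal H_0=\mathcal H$, $K=H^\kappa$, $\eta=H^{-\gamma}$ and $J=\lceil\beta\kappa/\gamma\rceil$. By the first inequality, the probability of further observations tends to zero. By the second, $h^{2-d}\ln^2(1/h)=o(H)$. The levels of the $J$ blocks sum to $(1+o(1))H$, so Lemma 1 completes the proof. ∎

## 6. Scales that the path does not resolve

This section proves Theorem 3(i). When $\beta<d-1$, most of the finest relevant cubes remain unvisited in the allotted time, and the bias cannot be made small path by path. We instead average over the locations of the path and construct a sub-density to which Lemma 3 applies.

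We may assume $g=1$. Indeed, if $Z^0$ is the unweighted model of level $H\|g\|_\infty$, then $Z^0(gf)$ plus independent Gaussian noise gives (2).

### 6.1. Division into layers

Fix $\varepsilon\in(0,1)$. Put
$$
T_0=H^\alpha\ge H,\qquad T=\lceil T_0H^\varepsilon\rceil,\qquad\Omega(h)=\sqrt H\,h^{\beta-d/2}.
$$
Define three scales $h_*\le h_0\le h_1$ by
$$
\Omega(h_*)=1,\qquad h_0=T_0^{-1/(d-2)},\qquad\sqrt H\,h_1^{-d/2}h_0^\beta=1 .
$$
They satisfy
$$
\sqrt H\,h_*^{1-d/2}=T_0,\qquad\Omega(h_1)\le T_0^{1/8},\qquad T_0h_1^{2\beta}\le T_0^{-2/(d-2)}. \tag{8}
$$
To check this, write $b=(d-2)/2$ and $\delta=\beta-d/2\in(0,b]$. Then $h_*=T_0^{-1/(b+\delta)}$, which gives the first relation. It also gives
$$
(h_1/h_0)^{d/2}=\Omega(h_0)=T_0^{\delta(b-\delta)/(2b(b+\delta))}.
$$
Since $2\beta/d\le(b+\delta)/b$, we get $\Omega(h_1)=(h_1/h_0)^\beta\le T_0^{\delta(b-\delta)/(2b^2)}\le T_0^{1/8}$. Lastly, $T_0h_1^{2\beta}=T_0^{-(1+\delta)/b}\Omega(h_1)^2\le T_0^{-1/b}$.

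Let $\gamma>0$ be sufficiently small in terms of $d,\beta,\varepsilon$. We write $x\lesssim x'$ for $x\le CH^{C_0\gamma}x'$, where $C_0$ depends only on $d$ and $\beta$. Throughout, $H$ is large.

Take a periodized orthonormal basis of bounded, compactly supported wavelets with $k_0>\beta$ vanishing moments [4], multiplied by the coordinate vectors. The layer of dyadic scale $h$ consists of $D\le Ch^{-d}$ fields $\psi_j$. They are bounded by $Ch^{-d/2}$, and their supports have diameter at most $Ch$. A ball of radius $r\ge h$ meets at most $C(r/h)^d$ of these supports. For small $h$,
$$
|(S,\psi_j)|\le Ch^{\beta+d/2}\quad(S\in\Sigma),\qquad|(f,\psi_j)|\le Ch^{k_0+d/2}\|\nabla^{k_0}f\|_\infty . \tag{9}
$$
The number $k_0$ is chosen last. A quantity is called *negligible* if it is $O(H^{-k})$, where $k$ can be made arbitrarily large by this choice.

We simulate groups of coefficients one after another. Each group has its exact law conditionally on the past, so together they have the law (2).

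*The layers $h>h_1$.* Apply Proposition 2 to these layers and the scaling functions, with $K=H^\gamma/h_0$, $\eta=H^{-\gamma}$ and a fixed large $J$. Further observations are needed with probability at most $CH^{\gamma/2-\gamma\beta}\to0$. By Lemma 1, the blocks take time at most $T$ with probability tending to one.

*The layers $h<h_*H^{-\gamma}$.* Apply Lemma 4 to the projection of $\sqrt H\,S$ on these layers. By (9), exactly as in (7), a continuous version exists and $\omega\le C\,\Omega(h_*H^{-\gamma})\to0$.

There remain $O(\ln H)$ layers. Since $\varepsilon$ is arbitrary, Theorem 3(i) follows from the next statement.

**Proposition 3.** *Consider a layer with $h_*H^{-\gamma}\le h\le h_1$, and put $\theta_j=\sqrt H(S,\psi_j)$. Some plan outputs a vector with the law $\mathcal N(\theta,I_D)$ for every $S\in\Sigma$, and its duration exceeds $CT\ln^2H$ with probability at most $CH^{-c}$.*

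### 6.2. Two auxiliary facts

Put $\ell=hH^\gamma$. Call a function *$\ell$-smooth* if its derivatives of each order $k\ge0$ are bounded by $C_k\ell^{-k}$. By (9), its coefficients in the layer $h$ are negligible.

For an $\ell$-smooth drift and $\ell^2\le t\le2\ell^2$, the derivatives of order $k$ of $p_t(x,x')$ in either variable are bounded by
$$
C_k\ell^{-d-k}\exp\{-c_k\operatorname{dist}(x,x')^2/\ell^2\}. \tag{10}
$$
After rescaling by $\ell$, this is the classical estimate for equations with smooth bounded coefficients [7, Ch. 9]. It follows from (3), (10) and invariance that the invariant density and its reciprocal are $\ell$-smooth.

Next, for uniformly bounded drifts,
$$
\|q_S-q_{S'}\|\le C\|S-S'\|. \tag{11}
$$
To see this, start both diffusions from $q_S$. Their Kullback–Leibler divergence on $[0,1]$ is at most $C\|S-S'\|^2$. Their densities at time one are bounded, so comparison with the Hellinger distance gives $\|e\|\le C\|S-S'\|$ for the difference $e$ of these densities. If $P'$ is the semigroup of $S'$, then $q_S-q_{S'}=\sum_{k\ge0}eP'_k$. Since $\int e=0$, (3) bounds the terms with $k\ge1$ by $Ce^{-ck}\|e\|$.

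### 6.3. Proof of Proposition 3

**Step 1. A pilot estimate.** Apply Proposition 1 with $T$ in place of $H$, $K=T^{1/(2d)}$, $\eta=1/8$ and $J=\lceil\beta\ln K\rceil$. By Lemma 1, this takes time at most $CT\ln H$ outside an event of probability $CH^{-c}$.

Let $\check S$ be the metric projection of $X$ on $\Sigma$ in $\mathcal H$. Then $\|\check S-S\|\le CT^{-1/4}+\|N\|$. By (6), $N$ is a conditional expectation of a Gaussian vector in $V_K$ with covariance $I/T$, and $\dim V_K\le C\sqrt T$. Jensen's inequality and Gaussian concentration give
$$
\mathbf E_Se^{\lambda\|\check S-S\|}\le\exp\{C\lambda T^{-1/4}+\lambda^2/(2T)\},\qquad\lambda\ge0. \tag{12}
$$
Put $\widehat S=\check S_{1/\ell}$ and $\widehat q=q_{\widehat S}$. For the analysis, also put $\bar S=S_{1/\ell}$ and $\bar q=q_{\bar S}$. All four functions are $\ell$-smooth. In Steps 2–5 we condition on the pilot.

**Step 2. Local statistics.** Observe $T$ rounds. Each round consists of an idle period of length $\ln^2H$, followed by $n_0=\lceil\ell^{-2}\rceil$ consecutive pieces of length $3\ell^2$. There are $n=Tn_0$ pieces $[t_i,t_i+3\ell^2]$ in all. Define $s_i^0\in\mathbb R^D$ from the middle third of piece $i$:
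$$
s^0_{i,j}=\frac{\sqrt H}{n\ell^2}\int_{t_i+\ell^2}^{t_i+2\ell^2}\frac{\psi_j(y_t)}{\widehat q(y_t)}\cdot\big(dy_t-\widehat S(y_t)dt\big).
$$
Let $a=\sqrt H\,h^{1-d/2}/T$. By (8), $a\lesssim H^{-\varepsilon}$. Write $\mathbf E_i$ for expectation under $\mathbf P_S$ given the path up to $t_i$. Since $\sum_j|\psi_j|^2\le Ch^{-d}$, the Burkholder–Davis–Gundy inequality gives
$$
(\mathbf E_i|s_i^0|^k)^{1/k}\le C_kaH^\gamma,\qquad k\ge1 .
$$

Let $I_i$ be the set of indices $j$ for which the support of $\psi_j$ meets the ball of radius $\ell H^\gamma$ about $y_{t_i}$. Then $|I_i|\lesssim1$. Put $s_i=s^0_i$ if $s_i^0$ vanishes outside $I_i$ and $|s_i^0|\le aH^{2\gamma}$. Otherwise put $s_i=0$. The moment bounds and the Gaussian tail of the displacement show that $\mathbf E_i|s_i-s^0_i|^2$ is negligible.

Fix $j$ and count the pieces with $j\in I_i$. By (3), the conditional expectation of the remaining count, from any piece onwards, is at most
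$$
M_0:=1+C(\ell H^\gamma)^d\sum_{k=1}^n\big(1+(k\ell^2)^{-d/2}\big)\lesssim1+Th^{d-2}.
$$
By the strong Markov property, the count exceeds $k\lceil2M_0\rceil$ with probability at most $2^{-k}$. Put $M=\lceil M_0H^\gamma\rceil$, and declare failure if some $j$ belongs to more than $M$ sets $I_i$. This event has negligible probability. Moreover,
$$
Ma^2\lesssim a^2+H/T\lesssim H^{-\varepsilon}. \tag{13}
$$

**Step 3. Conditional means.** Let $\mathcal G$ be generated by the positions on $\mathbb T$ at the endpoints of all pieces. Given $\mathcal G$, the pieces are independent. The vector $m_i=\mathbf E_S(s_i\mid\mathcal G)$ depends only on the two endpoints of piece $i$, and it vanishes outside $I_i$. We claim that
$$
\mathbf E_i|m_i|^2\lesssim a^2h^{2\beta+2}. \tag{14}
$$

Shift time so that $t_i=0$, and let $x'\in\mathbb T$ be the terminal point. Let $\Lambda$ be the likelihood ratio of the drift $\bar S$ to the drift $S$ on this piece. By (4), $(\mathbf E_i|\Lambda-1|^8)^{1/8}\le C\ell^{\beta+1}$. Hence $(1-\Lambda)s_i^0$ has $L^2$ norm $\lesssim ah^{\beta+1}$. It remains to bound $b_i=\mathbf E_i(\Lambda s_i^0\mid x')$.

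Let $\bar p$ be the transition density for $\bar S$. For $|f|\le1$ put $v_t(x)=\int\bar p_{3\ell^2-t}(x,x')f(x')dx'$. Itô's formula under the drift $\bar S$ gives
$$
\mathbf E_i\big[\Lambda s^0_{i,j}f(x')\big]=\frac{\sqrt H}{n\ell^2}\int_{\ell^2}^{2\ell^2}\Big(\psi_j,\ \frac{(\bar S-\widehat S)v_t+\nabla v_t}{\widehat q}\ \bar p_t(y_0,\cdot)\Big)dt .
$$
By (10), the second argument of the inner product is $\ell^{-d-1}$ times an $\ell$-smooth function. The expression is therefore negligible, uniformly in $f$. So $\mathbf E_i|b_i|$ is negligible. Since $\mathbf E_i|b_i|^4\le C$, interpolation shows that $\mathbf E_i|b_i|^2$ is negligible too. This proves (14).

Put $Q=M\sum_i|m_i|^2$. By (13), each term $M|m_i|^2$ is at most one. By (8), (13) and (14), the conditional means of these terms have deterministic bounds with sum
$$
\lesssim nMa^2h^{2\beta+2}\lesssim T_0h^{2\beta}\le T_0^{-2/(d-2)} .
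$$
Successive conditioning gives
$$
\mathbf E_Se^{Q}\le1+CH^{-c}. \tag{15}
$$

**Step 4. Randomization.** Take an array of variables $\zeta=(\zeta_{j,k})$ with $j\le D$ and $k\le M$. For each $j$, assign distinct entries of row $j$ to the pieces with $j\in I_i$, in order of time. This assignment is $\mathcal G$-measurable. Let $\zeta^{(i)}\in\mathbb R^D$ collect the entries assigned to piece $i$, with zeros outside $I_i$.

Let $\varphi$ denote the standard normal density in any dimension. Draw $\zeta$ from the sub-density
$$
\varphi(\zeta)\,\mathbf 1_{\{\max|\zeta_{j,k}|\le\ln H\}}\prod_{i=1}^n\big(1+\sqrt M\,s_i\cdot\zeta^{(i)}\big), \tag{16}
$$
and declare failure with the remaining probability. By (13), every factor of the product lies in $(0,2)$. The factors involve disjoint sets of variables. By symmetry, the mass of (16) is thus the Gaussian measure of the box, which is one minus a negligible quantity.

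Put $z_j=M^{-1/2}\sum_k\zeta_{j,k}$. Output $z$ if $\max_j|z_j|\le\ln H$, and declare failure otherwise.

Averaging (16) given $\mathcal G$ replaces each $s_i$ by $m_i$. Since $1+x\le e^x$, the result is at most $e^{Q/2}$ times a shifted standard normal density. With $m=\sum_im_i$, the conditional sub-density of $z$ is therefore at most
$$
e^{Q/2}\varphi(z-m)\le\varphi(z)\,e^{z\cdot m+Q/2}. \tag{17}
$$
Unless failure was declared in Step 2, we have $|m|^2\le Q$. By (15), $Q\le1$ outside an event of probability $CH^{-c}$. The first bound in (17) now shows that the total probability of failure is at most $CH^{-c}$.

**Step 5. Averaging over the endpoints.** Fix $z$ with $\max|z_j|\le\ln H$ and put $F_i=2z\cdot m_i$. Then $|F_i|\le1$. By (14), $\mathbf E_iF_i^2\le v^2$ for a number $v$ with
$$
n_0v\lesssim ah^{\beta-1}=\Omega(h)/T .
$$
Within one round, expand the product $\prod(1+(e^{F_i}-1))$, as in Khasminskii's lemma. Use $e^{F_i}-1\le F_i+F_i^2$ for the linear terms and $\mathbf E_i|e^{F_i}-1|\le2v$ for the others. If $\mathbf E'$ denotes expectation given the path before the round, this gives
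$$
\mathbf E'e^{\sum F_i}\le1+\sum\mathbf E'F_i+C(n_0v)^2,
$$
where the sums run over the round.

By (3) and the idle period, $\mathbf E'm_i=\mathbf E's_i$ differs negligibly from $\bar\theta/n$, where
$$
\bar\theta_j=\sqrt H\,\big(\psi_j,\ (S-\widehat S)q_S/\widehat q\big).
$$
Multiply the bounds for the $T$ rounds. Since $\Omega(h)^2/T\le T_0^{-3/4}$, we obtain
$$
\mathbf E_Se^{2z\cdot m}\le(1+CH^{-c})\,e^{2z\cdot\bar\theta}.
$$
Combine this with (15) and (17) by the Cauchy–Schwarz inequality. Given the pilot, the sub-density of the output is at most
$$
(1+CH^{-c})\,\varphi(z)\,e^{z\cdot\bar\theta}. \tag{18}
$$

**Step 6. Averaging over the pilot.** We have the identity
$$
(S-\widehat S)\frac{q_S}{\widehat q}-S=(S-\bar S)\frac{q_S-\widehat q}{\widehat q}+(\bar S-\widehat S)\frac{q_S-\bar q}{\widehat q}+\Big[(\bar S-\widehat S)\frac{\bar q}{\widehat q}-\bar S\Big].
$$
The bracket is $\ell$-smooth. By (4) and (11), the other two terms have $L^1$ norms at most $C\ell^\beta(\|\check S-S\|+\ell^\beta)$. Since $\sum_j|\psi_j|\le Ch^{-d/2}$, up to a negligible term
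$$
|z\cdot(\bar\theta-\theta)|\lesssim\Omega(h)\big(\|\check S-S\|+h^\beta\big).
$$
By (8), $\Omega(h)\le T_0^{1/8}$ and $h^\beta\le T_0^{-1/2}$. By (8) and (9), $|\theta|^2\le CHh^{2\beta}\le CH^{-c}$. Average (18) over the pilot using (12). For all $z$ and all $S\in\Sigma$, the unconditional sub-density of the output is then at most
$$
(1+C_1H^{-c})\,\varphi(z-\theta).
$$

Keep the output with probability $(1+2C_1H^{-c})^{-1}$, and otherwise declare failure. The resulting sub-density is strictly below $\varphi(z-\theta)$. It is continuous in $S$, because it is the expectation of a bounded function of the data. Lemma 3 completes it to an exact plan. The completion is needed with probability at most $CH^{-c}$, and the rounds take time at most $CT\ln^2H$. ∎

## 7. Lower bounds

Fix an interior $S$ and an exact plan. Constants may now depend on $S$. For $S+f\in\Sigma$ write
$$
\Lambda_t(f)=\exp\Big\{\int_0^tf(y_s)\cdot dw_s-\frac12\int_0^t|f(y_s)|^2ds\Big\}.
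$$
As $\tau$ is finite under both laws, $\Lambda_\tau(f)$ is the likelihood ratio of the stopped data. With $\xi(f)=\sqrt H(Z(f)-(S,f))$, exactness gives
$$
\mathbf E_S(\Lambda_\tau(f)\mid Z)=\exp\{\sqrt H\,\xi(f)-H\|f\|^2/2\}. \tag{19}
$$

**Proof of Theorem 2(ii).** Let $0<t<\rho(S)$. Choose a smooth $f$ with $S+f\in\Sigma$, and numbers $b_1,b_2$, such that
$$
\frac t2\int|f|^2q_S<b_1<b_2<\frac12\|f\|^2 .
$$
Let $E$ be the event that the right side of (19) is at most $e^{-b_2H}$. Then $\mathbf P_S(E)\to1$ and $\mathbf P_{S+f}(E)\le e^{-b_2H}$. By the ergodic theorem, $\mathbf P_S(\Lambda_{tH}(f)\ge e^{-b_1H})\to1$. The usual change of measure gives
$$
\mathbf P_S\big(E,\ \tau_H\le tH,\ \Lambda_{tH}(f)\ge e^{-b_1H}\big)\le e^{(b_1-b_2)H}\to0 .\qquad∎
$$

For the remaining bounds we compare the mass common to many laws, known as Doeblin's coefficient. Divide $\mathbb T$ into cubes $\Delta$ of side $h$. Let $\psi_\Delta$ be rescaled copies of one nonzero smooth field, supported inside the cubes and bounded by one. There is $\kappa>0$ such that all fields $S+a\sum_\Delta\pm\psi_\Delta$ lie in $\Sigma$ whenever $0<a\le\kappa h^\beta$. Put
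$$
R_t=\sum_\Delta\Big|\int_0^t\psi_\Delta(y_s)\cdot dw_s\Big| .
$$
Take the minimum over the signs in (19), and then the expectation. The variables $\xi(\psi_\Delta)$ are independent, with standard deviations of order $h^{d/2}$. Provided that $a\sqrt H\,h^{d/2}\le1$, we get
$$
\mathbf E_Se^{-aR_\tau-a^2\tau/2}\le\prod_\Delta\mathbf E\,e^{-a\sqrt H|\xi(\psi_\Delta)|}\le\exp\{-ca\sqrt H\,h^{-d/2}\}. \tag{20}
$$

Let $\nu_t$ be the number of cubes visited by time $t$. For any finite stopping time $\sigma$, the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
$$
\mathbf E_SR_\sigma\le C\,\mathbf E_S\sqrt{\sigma\nu_\sigma}. \tag{21}
$$
Split the event $\{\tau\le T\}$ according to whether $aR_{\tau\wedge T}>r$. Then (20) and (21) imply, for all $r,T>0$,
$$
\mathbf P_S(\tau\le T)\le\frac{Ca}r\,\mathbf E_S\sqrt{T\nu_T}+\exp\Big\{r+\frac{a^2T}2-ca\sqrt H\,h^{-d/2}\Big\}. \tag{22}
$$

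**End of the proof of Theorem 1.** For $d\ge2$ the range of a Brownian path on a finite interval is a compact set of measure zero. By Girsanov's theorem, the same holds for $y$. Hence, almost surely, $h^d\nu_t\to0$ as $h\to0$ for every $t$. Also $h^d\nu_t\le1$.

Let $\beta\le d/2$, and take $a=\kappa h^{d/2}$ in (22). Letting $h\to0$ and then $r\to0$ gives $\mathbf P_S(\tau\le T)\le e^{-c\kappa\sqrt H}<1$ for every $T$. This contradicts the finiteness of $\tau$. So no exact plan exists.

Now suppose that an exact plan has $\mathbf E_S\sqrt\tau<\infty$. The left side of (20) is at least
$$
1-a\,\mathbf E_SR_\tau-\mathbf E_S\min\{1,a^2\tau\}.
$$
By dominated convergence, the last term is $o(a)$ as $a\to0$. Therefore $h^{d/2}\,\mathbf E_SR_\tau\ge c\sqrt H$ for every $h$. But (21) and dominated convergence give
$$
h^{d/2}\,\mathbf E_SR_\tau\le C\,\mathbf E_S\sqrt{\tau\,h^d\nu_\tau}\to0,
$$
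which is a contradiction. ∎

**Proof of Theorem 3(ii).** In a time interval of length $h^2$, the expected number of cubes visited is bounded. Thus $\mathbf E_S\nu_T\le CT/h^2$ for $T\ge1$, and we may assume $T_H\ge1$.

Fix $b>0$ and choose $h=h(H)$ so that $\sqrt H\,h^{\beta-d/2}\to b$. Then $h^{\beta-1}\asymp H^{-\alpha}$. Apply (22) with $a=\kappa h^\beta$, $r=1$ and $T=T_H$. The first term is at most $CT_Hh^{\beta-1}\to0$, and $a^2T_H\to0$. Consequently,
$$
\limsup_{H\to\infty}\mathbf P_S(\tau_H\le T_H)\le e^{1-c\kappa b}.
$$
Let $b\to\infty$. ∎

## References

1. D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22 (1968), 607–694.
2. A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Related Fields* 134 (2006), 248–282.
3. A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137 (2007), 25–47.
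4. I. Daubechies. *Ten Lectures on Wavelets.* SIAM, 1992.
5. S. Delattre, M. Hoffmann. Asymptotic equivalence for a null recurrent diffusion. *Bernoulli* 8 (2002), 139–174.
6. Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.
7. A. Friedman. *Partial Differential Equations of Parabolic Type.* Prentice-Hall, 1964.
8. L. Galtchouk, V. Konev. On sequential estimation of parameters in semimartingale regression models with continuous time parameter. *Ann. Statist.* 29 (2001), 1508–1536.
9. L. Galtchouk, S. Pergamenshchikov. Adaptive sequential estimation for ergodic diffusion processes in quadratic metric. Part 2: Asymptotic efficiency. arXiv:0804.1715.
10. W. James, C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, vol. 1 (1961), 361–379.
11. M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994), 213–219.
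12. V. V. Konev, S. M. Pergamenshchikov. On sequential estimation of parameters of diffusion processes. *Problems Inform. Transmission* 21 (1985), 36–46.
13. Z. Li, T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897.
14. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15 (2005), 93–115.
15. R. Nickl, K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* 48 (2020), 1383–1408.
16. A. A. Novikov. Sequential estimation of the parameters of diffusion processes. *Mat. Zametki* 12 (1972), 627–638.
17. E. Pchelintsev, S. Perelevskiy, I. Makarova. Improved nonparametric estimation of the drift in diffusion processes. arXiv:1710.03550.
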